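# A Sharp Batch Size Threshold for Variance Reduction in Actor Critic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An actor critic method with an exact critic is a control variate estimator. With a learned critic, bootstrapping is in general biased. We determine when this bias can be avoided in an environment with $m$ hidden states, observed by $n$ parallel workers for $T$ steps. If $n<m$, no unbiased policy gradient estimator improves on the doubly robust one. With noisy rewards its variance is at least of order $T^2$, and tolerating a bias $b$ still leaves order $T\min(T,\log(1/b))$. If $n\ge m$, a $\lambda$-return whose bootstrapping weight is a determinant of the features is exactly unbiased, whatever the critic features are. Under mixing and a rank condition, its variance has the optimal order $T$. For off-policy evaluation of nearby policies, the same threshold separates exponential from linear variance. A larger batch, still independent of $T$, gives linear variance for any bounded importance ratios.

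**keywords**: Actor critic method, Control variate, Partial observability, Bias-variance trade-off.

## 1 Introduction

Actor critic (AC) methods such as A2C and A3C [20] run several workers in parallel and replace part of each sampled return by the prediction of a critic. Benhamou [2] explains their efficiency by reading them as control variate estimators of REINFORCE [24], and proposes to improve them with further control variates.

This reading requires an exact critic and a Markov state. In practice the critic is fitted on imperfect features, and a short stack of observations stands in for the state. Bootstrapping is then biased, and a parameter $\lambda$ is tuned to trade bias against variance [1, 22].

We ask when this trade-off is necessary. The answer depends on how the number $n$ of workers compares with the number $m$ of hidden states. Under the assumptions of Section 3, the smallest variance of an unbiased estimator grows with the horizon as follows.

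| | $n<m$ | $n\ge m$ |
|---|---|---|
| Policy gradient | $\Omega(T^2/n)$ | $\Theta(T/n)$ |
| Value of a nearby policy | $e^{\Omega(T)}/n$ | $\Theta(T/n)$ |

Below the threshold, we find the exact minimum variance, and we show that a small bias does not remove the obstruction. At the threshold a new control variate appears, which is a determinant of scores across workers. It makes bootstrapping exactly unbiased without any assumption that the critic can represent a value function. The main result is Proposition 5.2.

## 2 Related Work

Baselines [10], trajectory-wise control variates [4] and doubly robust estimators [16, 17] have mean zero corrections because the action probabilities are known. Recent work continues this line [21]. Huang and Jiang [16] show that the doubly robust gradient attains the Cramér-Rao bound in tree MDPs. These are the best unbiased estimators we know of under partial observability. We show that they remain optimal with fewer than $m$ workers, and that with $m$ workers they lose a factor of order $T$, or an exponential factor off-policy.

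When a finite Markov state is observed, trajectories can be pooled at common states. In acyclic models this gives the best unbiased value estimator [11]. Kallus and Uehara [18] use the Markov property to obtain asymptotically efficient gradients from estimated nuisance functions. Under partial observability, discounting [1] and truncation [15] accept a bias. Hu and Wager [15] show that mixing and overlap alone force a slower than parametric off-policy rate.

Our critic is fitted with the past as an instrument for the future. This idea comes from spectral learning [3, 13, 14]. The closest work is that of Uehara et al. [23], whose observability and invertibility conditions correspond to our rank condition. They give high-probability error bounds, whereas we obtain exact unbiasedness and the smallest batch at which the gain appears.

Determinant weights are known to remove the bias of matrix inversion [5, 6], and they have been applied to the Fisher matrix in natural policy gradients [7]. Here the determinant is used because its expectation vanishes. Our lower bound adapts the polarization argument showing that secant varieties have no equations of low degree [19]. The stability argument of Section 7.6 is standard in adaptive filtering [12].

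## 3 Background

An environment has hidden states $s_t\in\{1,\dots,m\}$, with $m\ge2$. At each time $t=1,\dots,T$:

- the environment draws an observation $o_t$ given $s_t$;
- the agent draws $a_t\in\mathcal A$ from a known policy $\pi_t(\cdot\mid o_t)>0$;
- the environment draws a reward $r_t\in[0,1]$ and the state $s_{t+1}$ given $(s_t,o_t,a_t)$.

We call $(o_t,a_t,r_t)$ *step* $t$. The kernels are unknown and may depend on $t$. The set of these environments is $\mathcal E_m$. Observations, actions and rewards range over fixed finite sets, although only the lower bounds use this finiteness.

Let $J$ be the expected total reward. We treat two problems together.

- **(G) Policy gradient.** Take $\xi_t=\partial_\theta\log\pi_t(a_t\mid o_t)$ in a fixed direction, $\rho_t=1$ and $\pi'=\pi$. The target is $\mu=\partial_\theta J$.
- **(E) Off-policy evaluation.** For a second policy $\pi'$, take $\rho_t=\pi'_t(a_t\mid o_t)/\pi_t(a_t\mid o_t)$ and $\xi_t=\rho_t-1$. The target is $\mu=J(\pi')-J(\pi)$.

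Let $\bar\rho\ge1$ bound $\rho_t$ and $|\xi_t|$. Define
$$z_0=0,\qquad z_t=\xi_t+\rho_tz_{t-1},\qquad Y=\sum_{t=1}^Tz_tr_t .$$
In both problems $\mathbb Ez_t=0$ and $\mathbb EY=\mu$. The variable $Y$ is REINFORCE in (G) and importance sampling in (E).

We observe $n$ independent trajectories and write $\bar Y$ for the average of $Y$. An estimator is *unbiased* if its mean is $\mu$ in every environment of $\mathcal E_m$. For $P\in\mathcal E_m$, set
$$\mathsf V_n(P)=\inf\{\operatorname{Var}_P(U):U\text{ unbiased}\}.$$
As with an optimal control variate coefficient, $U$ may be tuned to $P$.

Put $k=m-1$. For $2\le t\le T$, our method uses two feature vectors in the unit ball of $\mathbb R^k$.

- The *instrument* $f_t=f_t(o_{t-1},a_{t-1})$ satisfies $\sum_a\pi_{t-1}(a\mid o)f_t(o,a)=0$. Rescaled coordinates of the previous score are an example.
- The *critic feature* $g_t$ is any function of step $t$.

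Both may be trained on earlier batches. The following assumptions are used only in variance bounds.

**(A1) Mixing.** Under $\pi$ and under $\pi'$, the laws of $s_{t+\tau}$ from any two values of $s_t$ are within total variation distance $1/2$, whenever $t+\tau\le T$.

**(A2) Rank.** The matrices $M_t=\mathbb E[f_tg_t^\top]$ are invertible, with $\|M_t^{-1}\|\le\kappa$.

**(A3) Noise.** Given all other variables, $r_t$ has a law that depends only on $(o_t,a_t)$, with variance at least $\sigma^2>0$. Also $\mathbb E[\xi_t^2\mid o_t]\ge v>0$ for every $o_t$.

Matrix norms are operator norms. Assumption (A2) says that actions can move the hidden distribution in every direction and that the critic features respond. It does not require the state to be decodable.

**Example.** Let observations and actions lie in $\{1,\dots,m\}$, and let $\pi$ be uniform. The observation equals $s_t$ with probability $\alpha\in(0,1/2]$ and is otherwise uniform. The next state is $a_t$ or $s_t$ with equal probability. Rewards are Bernoulli, with a mean in $[1/4,3/4]$ that depends on $(o_t,a_t)$. For $f_t$ and $g_t$, take the first $k$ coordinates of the centered one-hot action and of the one-hot observation. Then $M_t=\frac{\alpha}{2m}(I-\frac1m\mathbf 1\mathbf 1^\top)$, and (A1) and (A2) hold with $\tau=3$ and $\kappa=2m^2/\alpha$.

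## 4 Variance Reduction

### 4.1 Control variates across workers

A score times a function of the past has mean zero, and this justifies baselines. A score times a function of the future does not. With $m$ workers, there is a combination of scores that is orthogonal to the whole future.

**Proposition 4.1** (Determinants of scores). *Let $P\in\mathcal E_m$, and let $\varphi_1,\dots,\varphi_m$ be bounded, mean zero functions of the steps before $t$. Evaluate them on $m$ of the trajectories, and let $\Delta$ be the determinant of the resulting $m\times m$ matrix. Then $\mathbb E[\Delta\Psi]=0$ for every bounded function $\Psi$ of steps $t,\dots,T$ of the batch.*

*Proof.* See Section 7.1.

The reason is short. Either two workers share a hidden state, and antisymmetry cancels their contributions, or the workers occupy all the states, and their contributions add up to the mean.

### 4.2 Projection and optimality below the threshold

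Let $h_t$ be the observed history up to $o_t$. Put $Q_t(h,a)=\mathbb E_P[Y\mid h_t=h,a_t=a]$, with value zero on histories of probability zero. Subtracting from $Y$ its projection on the action noise gives
$$Y^*=Y-\sum_{t=1}^T\Big(Q_t(h_t,a_t)-\sum_a\pi_t(a\mid o_t)Q_t(h_t,a)\Big).$$
This is the doubly robust estimator [16, 17] with exact critics on the full history.

**Proposition 4.2** (Exact minimum variance). *Let $P\in\mathcal E_m$. If $n<m$, then*
$$\mathsf V_n(P)=\operatorname{Var}_P(Y^*)/n .$$
*The same equality holds for every $n$ if $P\in\mathcal E_{m-1}$.*

*Proof.* See Section 7.2.

The next result bounds this variance from below and extends the bound to biased estimators. Put $\Gamma_j=vj$ in (G) and $\Gamma_j=(1+v)^j-1$ in (E).

**Proposition 4.3** (Bias-variance trade-off). *Let $P\in\mathcal E_m$ satisfy (A1) and (A3).*

*(i) There is a constant $C=C(m,|\mathcal A|,\bar\rho,\sigma,v)$ with the following property. Let $n<m$ and $1\le\ell\le T$. If $U$ has absolute bias at most $e^{-C\ell}$ in every environment of $\mathcal E_m$ that satisfies (A1), then*
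$$\operatorname{Var}_P(U)\ge\frac{\sigma^2}{4n}\sum_{u=1}^T\Gamma_{\min(u,\ell)} .$$

*(ii) For every $n$, we have $\mathsf V_n(P)\ge\sigma^2vT/n$.*

*Proof.* See Section 7.3.

With $n<m$, a small bias $b$ therefore forces a variance of order at least $T\min(T,\log(1/b))$ in (G). In (E) it forces order $\min(e^{cT},b^{-c})$ for some $c>0$. This holds even when the mixing time is known.

Observing a Markov state does not help if the observations are continuous.

**Proposition 4.4** (Rich observations). *Append to each observation a coordinate $x_t\in[0,1]$ that the policies ignore. Suppose $U$ is unbiased in every $m$-state environment in which $(o_t,x_t)$ determines $s_t$. Then $\operatorname{Var}(U)\ge\mathsf V_n(P)$ at every $P\in\mathcal E_m$ extended by independent uniform $x_t$.*

*Proof.* See Section 7.4.

## 5 Towards unbiased AC methods

Let $n\ge m$. From now on, $\xi_t,z_t,r_t\in\mathbb R^n$ collect the values of all workers, and $D_t$ is the diagonal matrix of their ratios $\rho_t$. The $n\times k$ matrices $F_t$ and $G_t$ have the features as rows. With $\operatorname{adj}$ denoting the adjugate, set
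$$\hat M_t=\tfrac1nF_t^\top G_t,\qquad B_t=\det(\hat M_t)\,I-\tfrac1nG_t\operatorname{adj}(\hat M_t)F_t^\top .$$
Given real coefficients $\beta_t$, our estimator is
$$q_T=r_T,\qquad q_{t-1}=r_{t-1}+(I-\beta_tB_t)D_tq_t,\qquad \hat\mu=\frac1n\sum_{t=1}^T\xi_t^\top q_t. \tag{1}$$

This is an actor critic method. When $\hat M_t$ is invertible, fit a linear critic $G_tw_t$ by solving $F_t^\top(D_tq_t-G_tw_t)=0$. The recursion then reads
$$q_{t-1}=r_{t-1}+\lambda_tD_tq_t+(1-\lambda_t)G_tw_t,\qquad 1-\lambda_t=\beta_t\det\hat M_t .$$
It is a $\lambda$-return whose bootstrapping weight is proportional to a determinant, and may leave $[0,1]$. Each step costs $O(nm^2)$ operations, and the same vectors $q_t$ serve all coordinates of the gradient.

**Proposition 5.1** (Unbiased bootstrapping). *For all features and all coefficients $\beta_t$,*
$$\hat\mu=\bar Y-\frac1n\sum_{t=2}^T\beta_t\,z_{t-1}^\top B_tD_tq_t, \tag{2}$$
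*and every term of the sum has mean zero in every environment of $\mathcal E_m$.*

*Proof.* See Section 7.5.

The variance falls because $\mathbb EB_t$ is a multiple of the identity. For a small $\beta_t$ of the right sign, the factor $I-\beta_tB_t$ acts on average as a discount and damps distant noise. Its correlation with the data restores exactly the signal that an ordinary discount would remove.

**Proposition 5.2** (The threshold). *Let $P\in\mathcal E_m$ satisfy (A1) and (A2). There are constants $\eta,C>0$, depending only on $m,\kappa,\tau$, such that the following holds whenever $|\rho_t-1|\le\eta^2$ for all $t$. This condition is automatic in (G).*

*With $n=m$ and $\beta_t=\eta\operatorname{sign}\det M_t$, the estimator (1) has variance at most $C\bar\rho^2T$. If (A3) also holds, then*
$$\begin{aligned}
n<m:&\qquad \mathsf V_n(P)\ge\frac{\sigma^2vT^2}{8n}\ \text{ in (G)},\qquad \mathsf V_n(P)\ge\frac{\sigma^2\big((1+v)^T-1\big)}{4n}\ \text{ in (E)};\\
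n\ge m:&\qquad \frac{\sigma^2vT}{n}\le\mathsf V_n(P)\le\frac{2mC\bar\rho^2T}{n}.
\end{aligned}$$

*Proof.* See Section 7.6.

**Remark 5.1.** Some restriction on $\pi'$ is necessary at $n=m$. In the example of Section 3, the law of a trajectory dominates $(1-\alpha)^T$ times its law in a one-state environment $P_0$. Hence $\operatorname{Var}_P(U)\ge(1-\alpha)^{nT}\operatorname{Var}_{P_0}(U)$. Apply Proposition 4.2 to $P_0$, and Proposition 4.3 with one trajectory. In (E) this gives
$$\mathsf V_n(P)\ge(1-\alpha)^{nT}\,\frac{\sigma^2\big((1+v)^T-1\big)}{4n}.$$
For fixed $v$, this is exponential in $T$ until $n$ is of order $1/\alpha$.

At the smallest batch, our constants are exponential in $m$ and we use the signs of $\det M_t$. A larger batch removes both limitations, as well as the restriction on $\pi'$. Below, $\tilde O$ hides only absolute constants and powers of $\log(2m\kappa\tau\bar\rho)$.

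**Proposition 5.3** (Learned coefficients). *Compute a copy $\check M_t$ of $\hat M_t$ from $n$ further trajectories. Set $\beta_t=1/\det\check M_t$ if $\check M_t$ is invertible with $\|\check M_t^{-1}\|\le2\kappa$, and $\beta_t=0$ otherwise. Then (1) is unbiased. There is $n_0=\tilde O(m^5\kappa^{12}\bar\rho^8\tau^3)$, independent of $T$, such that under (A1) and (A2), for $n\ge n_0$,*
$$\operatorname{Var}_P(\hat\mu)\le\tilde O(\kappa^4\bar\rho^4\tau^3)\,T .$$

*Proof.* See Section 7.7.

With $N\ge2n_0$ trajectories, averaging over independent groups divides this bound by $\lfloor N/(2n_0)\rfloor$. Since (A1) always holds with $\tau=T$, we also obtain an unbiased off-policy estimator with polynomial batch size and variance in the absence of mixing.

Finally, let the policies see the last $w$ observations, as in [2], and let $w$ divide $T$. Counting this memory as part of the hidden state would make the batch exponential in $w$. This can be avoided.

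Group every $w$ frames into one step. Within a step, add the rewards, add the scores in (G), and multiply the ratios in (E), keeping $\xi_t=\rho_t-1$. Let $\omega_t$ be the likelihood ratio of uniform actions to $\pi$ during step $t$, and let $\Omega_t$ be the diagonal matrix of its values. Allow $f_t$ to be any function of steps $t-2$ and $t-1$ that has mean zero in every environment. Define $\tilde B_t$ as $B_t$ with $\Omega_tF_t$ in place of $F_t$, and use
$$q_{t-1}=r_{t-1}+(D_t-\beta_t\Omega_t\tilde B_t)q_t,\qquad\beta_t=0\text{ for odd }t. \tag{3}$$

**Proposition 5.4** (Stacked observations). *With (3), the estimator $\hat\mu$ is unbiased for $n\ge m$. Suppose that the chain $(s_t,\text{step }t-1)$ satisfies (A1) under $\pi$, and that $M_t=\mathbb E[\omega_tf_tg_t^\top]$ satisfies (A2). Then the upper bounds of Proposition 5.2 hold, with $\eta$ and $C$ depending also on $w$ and $\sup\omega_t$. Its lower bounds for $n<m$ hold if the original frames satisfy (A3) at every history.*

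*Proof.* See Section 7.8.

## 6 Conclusion

Under mixing and a rank condition, a bootstrapped critic can reduce the order of the variance without bias exactly when there are at least as many workers as hidden states. With fewer workers, the doubly robust estimator is optimal and the bias-variance trade-off is unavoidable.

The gain requires the right value of $m$. Overestimating it keeps the estimator unbiased, but by Proposition 4.2 no estimator that is unbiased on the larger class can then beat the doubly robust one. The lower bounds use competing environments whose kernels vary with time. The exponents in Proposition 5.3 have not been optimized, and we have not tested the method experimentally.

## 7 Appendix

Superscripts index trajectories. The $\sigma$-algebra $\mathcal F_t$ is generated by the steps before $t$ and the hidden states up to $s_t$, for all trajectories.

### 7.1 Proof of Proposition 4.1

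Number the selected trajectories $1,\dots,m$, and fix hidden states $y_1,\dots,y_m$. The rows of the matrix are independent and the determinant is linear in each row. Therefore
$$\mathbb E\Big[\Delta\prod_i\mathbf 1\{s_t^i=y_i\}\Big]=\det\big(\mathbb E[\varphi_j\mathbf 1\{s_t=y_i\}]\big)_{i,j}.$$
If two of the $y_i$ coincide, two rows on the right are equal. Otherwise the $y_i$ list all the states, and the rows sum to $(\mathbb E\varphi_j)_j=0$. In both cases the determinant vanishes, so $\mathbb E[\Delta\mid s_t^1,\dots,s_t^m]=0$. Given these states, $\Delta$ and $\Psi$ are independent. ∎

### 7.2 Proof of Proposition 4.2

We identify an environment with the law of one trajectory under $\pi$. For an estimator $U$, let $\Phi(P_1,\dots,P_n)$ be the mean of $U-\bar Y$ under $P_1\otimes\dots\otimes P_n$, averaged over all orders of the factors. The form $\Phi$ is symmetric and multilinear, and $\Phi(P,\dots,P)$ is the bias at $P$. For a function $h$ of one trajectory,
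$$n\,\Phi(hP,P,\dots,P)=\mathbb E_P\Big[(U-\bar Y)\sum_ih^i\Big]. \tag{4}$$
If $h$ involves hidden states, $hP$ denotes the induced signed measure on the observed trajectory.

Fix $P\in\mathcal E_m$ and a window $t,\dots,u$ of at most $\ell$ steps. A *variant* of $P$ uses the kernels of $P$ outside the window. Inside, it receives $s_t$ and the actions, and emits the *symbols*
$$o_t,\ r_t,\ \dots,\ o_u,\ (r_u,s_{u+1}).$$
Each symbol may depend arbitrarily on what has been received and emitted so far. In particular, $P$ is a variant of itself.

**Lemma 1.** *Let $n<m$ and $\Lambda=1+4\ell m(2|\mathcal A|)^\ell$. There is a family $\mathcal M\subset\mathcal E_m$, whose members satisfy (A1) if $P$ does, with the following property. If $U$ has absolute bias at most $b$ on $\mathcal M$, then $|\Phi(P_1,\dots,P_n)|\le b(6\Lambda)^n$ for all variants $P_1,\dots,P_n$.*

*Proof.* A *history* is a record of the window that starts with $s_t$ and ends with a symbol. For a given variant, let $p(x)$ be the probability of emitting the symbols of the history $x$, given its initial state and its actions. The trajectory law is linear in the restriction of $p$ to complete histories, so we identify the variant with this restriction.

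Fix a default value for each symbol. Let $x^\circ$ be $x$ with its last symbol replaced by the default. Let $[x]$ be the set of complete histories that extend $x$ and whose later symbols are all defaults.

*Scripts.* The *script* $E_x$ is the following variant. It emits the symbols of $x$ as long as the initial state and the actions agree with $x$. Before each step, it abandons $x$ with probability $1/2$. After a disagreement, an abandonment or the end of $x$, it emits defaults. The script $E_\emptyset$ always emits defaults. If $x$ ends in the $i(x)$-th step of the window, then
$$E_x-E_{x^\circ}=2^{-i(x)}\big(\mathbf 1_{[x]}-\mathbf 1_{[x^\circ]}\big).$$

*Scripts span the variants.* Let $p^{(j)}$ follow $p$ for $j$ symbols and then emit defaults. With sums over the histories that have $j$ symbols,
$$p^{(j)}=\sum_xp(x)\mathbf 1_{[x]},\qquad p^{(j-1)}=\sum_xp(x)\mathbf 1_{[x^\circ]},\qquad\sum_xp(x)\le m|\mathcal A|^\ell .$$
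Telescoping over at most $2\ell$ values of $j$ gives
$$p=E_\emptyset+\sum_xp(x)\,2^{i(x)}(E_x-E_{x^\circ}).$$
Thus every variant is a combination of scripts whose coefficients have absolute sum at most $\Lambda$.

*Mixtures of scripts.* Let $\mathcal M$ consist of the mixtures of at most $n$ scripts. Between steps of the window, such a mixture only has to store which script is running, or that it now emits defaults. This takes $n+1\le m$ hidden states. Unused states can behave like the default state, and random choices within a step are absorbed into the kernels by conditioning on the observation. Hence $\mathcal M\subset\mathcal E_m$.

Under any policy, each step of the window sends all states to one common state with probability at least $1/2$. A stretch of $\tau$ steps either contains such a step or uses only the kernels of $P$. So (A1) is preserved.

*Polarization.* For scripts $E_1,\dots,E_n$, let $\bar E_S$ be the uniform mixture of those indexed by $S$. Then
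$$\Phi(E_1,\dots,E_n)=\frac1{n!}\sum_{S\ne\emptyset}(-1)^{n-|S|}|S|^n\,\Phi(\bar E_S,\dots,\bar E_S).$$
Its absolute value is at most $2^nn^nb/n!\le6^nb$. Expanding each variant into scripts proves the lemma. ∎

Now let $U$ be unbiased. We claim that in both cases of the proposition,
$$\Phi(P',P,\dots,P)=0\quad\text{for every history-dependent environment }P'. \tag{5}$$
For $n<m$, apply Lemma 1 with $b=0$ and the window $1,\dots,T$.

For $P\in\mathcal E_{m-1}$, write the left side of (5) as $\mathbb E_{P'}\varphi$, where $\varphi$ is a function of one trajectory. For a complete trajectory $x$, let $P_x$ use the spare hidden state to emit the observations and rewards of $x$ while the actions agree with $x$. At the first disagreement it emits a fixed reward, moves to hidden state $1$ and continues as $P$. The mixture $(1-\varepsilon)P+\varepsilon P_x$ lies in $\mathcal E_m$. Differentiating its bias at $\varepsilon=0$ gives $\mathbb E_{P_x}\varphi=0$.

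We show by backward induction on the number of emitted symbols that the mean of $\varphi$ given an observed history $y$ does not depend on the environment that continues $y$. Call this mean $\bar\varphi(y)$. The statement is trivial for complete trajectories.

Suppose it holds for $j$ symbols. Let $y$ and $y'$ have $j$ symbols and differ only in the last, and extend them to complete trajectories $x$ and $x'$. The laws $P_x$ and $P_{x'}$ agree outside the event that the common part of $y$ and $y'$ occurs. This event has the same positive probability under both, so $\bar\varphi(y)=\bar\varphi(y')$. The law of the $j$-th symbol is therefore irrelevant, which proves the statement for $j-1$. At the empty history we find that $\mathbb E_{P'}\varphi$ does not depend on $P'$. It is thus zero, and (5) follows.

Finally, reveal $o_1,a_1,r_1,o_2,\dots$ one at a time, and decompose $Y-\mu$ into orthogonal martingale increments under $P$. The variable $h=Y^*-\mu$ is the sum of the increments at observations and rewards. For each such increment $d$ and small $\varepsilon$, the law $(1+\varepsilon d)P$ changes only the conditional law of one observation or reward, so it is an environment. By (4) and (5),
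$$\operatorname{Cov}\Big(U,\sum_ih^i\Big)=\mathbb E[Yh]=\mathbb Eh^2 .$$
The Cauchy-Schwarz inequality gives $\operatorname{Var}(U)\ge\mathbb Eh^2/n$. The average of $Y^*$ attains this value. It is unbiased because each term subtracted from $Y$ has mean zero in every environment. ∎

### 7.3 Proof of Proposition 4.3

In this proof, $z_u$ and $r_u$ refer to one trajectory. Put
$$\delta_u=\sigma^2\,\frac{r_u-\mathbb E[r_u\mid o_u,a_u]}{\operatorname{Var}(r_u\mid o_u,a_u)},$$
so that $|\delta_u|\le1$. By (A3), given all variables other than $r_u$, the mean of $\delta_u$ is $0$, that of $r_u\delta_u$ is $\sigma^2$, and that of $\delta_u^2$ is at most $\sigma^2$.

For each $u$, let $j=\min(u,\ell)$ and $t=u-j+1$. Define $\zeta_u=\xi_t+\dots+\xi_u$ in (G) and $\zeta_u=\rho_t\cdots\rho_u-1$ in (E). By (A3), $\gamma(s)=\mathbb E[\zeta_u^2\mid s_t=s]$ is at least $\Gamma_j$.

In (G) we have $z_u=z_{t-1}+\zeta_u$, so $\mathbb E[z_u\zeta_u\mid\mathcal F_t]=\gamma(s_t)$. In (E) we have $1+z_u=(1+z_{t-1})(1+\zeta_u)$, so this conditional mean is $(1+z_{t-1})\gamma(s_t)$. In both cases $\mathbb E[z_u\zeta_u/\gamma(s_t)]=1$.

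Set $h_u=\Gamma_j\zeta_u\delta_u/\gamma(s_t)$. The variable $Y$ is affine in $r_u$ with coefficient $z_u$. Hence the $h_u$ are centered and orthogonal, with
$$\mathbb E[Yh_u]=\sigma^2\Gamma_j,\qquad\mathbb Eh_u^2\le\sigma^2\Gamma_j,\qquad|h_u|\le\ell\bar\rho^{\,\ell}.$$

The law $(1+h_u/(\ell\bar\rho^{\,\ell}))P$ changes only the conditional law of $r_u$, so it is a variant of $P$ on the window $t,\dots,u$. If the bias is at most $b$, then Lemma 1 and (4) give
$$\Big|\mathbb E\Big[(U-\bar Y)\sum_ih_u^i\Big]\Big|\le2n\ell\bar\rho^{\,\ell}\,b\,(6\Lambda)^n. \tag{6}$$
For $b\le e^{-C\ell}$ with $C$ large enough, this is at most $\sigma^2v/2\le\sigma^2\Gamma_j/2$.

Write $\Sigma=\sum_u\Gamma_{\min(u,\ell)}$ and $H=\sum_{i,u}h_u^i$. Then $\operatorname{Cov}(U,H)\ge\sigma^2\Sigma/2$ and $\operatorname{Var}(H)\le n\sigma^2\Sigma$. The Cauchy-Schwarz inequality proves (i).

For (ii), take $\ell=1$. The perturbed environments now lie in $\mathcal E_m$ themselves. For an unbiased $U$, the left side of (6) therefore vanishes for every $n$. Thus $\operatorname{Cov}(U,H)=\sigma^2vT$ and $\operatorname{Var}(H)\le n\sigma^2vT$, which proves (ii). ∎

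### 7.4 Proof of Proposition 4.4

One admissible environment has a single hidden state, observations and rewards of full support, and uniform $x_t$. So $U$ is Lebesgue integrable in the extra coordinates for every value of the others. Let $\bar U$ be its integral over these coordinates.

Fix $P'\in\mathcal E_m$. Extend it by drawing $x_t$ uniformly among the numbers whose $j$-th digit in base $m$ is $s_t-1$. The observation now determines the state, so the mean of $U$ is $\mu(P')$.

Given the hidden states, the density of all the extra coordinates is at most $m^{nT}$. Under this density, a function of the first $j-1$ digits has the same integral as under Lebesgue measure. Functions of finitely many digits are dense in $L^1$. Letting $j\to\infty$ therefore gives $\mathbb E_{P'}\bar U=\mu(P')$.

So $\bar U$ is unbiased on $\mathcal E_m$. With independent uniform $x_t$ it is a conditional expectation of $U$, and $\operatorname{Var}(U)\ge\operatorname{Var}_P(\bar U)\ge\mathsf V_n(P)$. ∎

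### 7.5 Proof of Proposition 5.1

Substitute $\xi_t=z_t-D_tz_{t-1}$ in (1) to get
$$n\hat\mu=z_T^\top q_T+\sum_{t=2}^Tz_{t-1}^\top(q_{t-1}-D_tq_t).$$
Since $q_{t-1}-D_tq_t=r_{t-1}-\beta_tB_tD_tq_t$, this is (2).

For $z,y\in\mathbb R^n$, the expansion of a bordered determinant and the Cauchy-Binet formula give
$$n^k\,z^\top B_ty=\det\begin{pmatrix}z^\top y&z^\top G_t\\F_t^\top y&F_t^\top G_t\end{pmatrix}=\sum_{|S|=m}\det[z,F_t]_S\,\det[y,G_t]_S, \tag{7}$$
where $S$ selects $m$ rows. Take $z=z_{t-1}$ and $y=D_tq_t$. The columns of $[z,F_t]$ are $m$ mean zero functions of the steps before $t$, evaluated on each trajectory. By the recursion (1), $[y,G_t]$ depends only on steps $t,\dots,T$. Each term therefore has mean zero by Proposition 4.1. ∎

### 7.6 Proof of Proposition 5.2

Put $A_t=(I-\beta_tB_t)D_t$. Unrolling (1) gives
$$\hat\mu=\sum_{\ell\ge0}\sum_{t\le T-\ell}W_{t,\ell},\qquad W_{t,\ell}=\tfrac1n\xi_t^\top A_{t+1}\cdots A_{t+\ell}\,r_{t+\ell}. \tag{8}$$

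**Lemma 2.** *Assume (A1) under $\pi$. Let $W_{t,\ell}$ be functions of steps $t,\dots,t+\ell$ of any number of independent trajectories. If $\|W_{t,\ell}\|_{L^2}\le ae^{-\ell/L}$ with $L\ge\tau$, then $\operatorname{Var}\big(\sum_{t,\ell}W_{t,\ell}\big)\le C_0a^2L^3T$ for an absolute constant $C_0$.*

*Proof.* Let $K$ be the transition matrix of one hidden chain over $d$ steps. By (A1), it contracts the oscillation of a function by the factor $\vartheta=2^{-\lfloor d/\tau\rfloor}$ [8]. View $K$ as an operator between the $L^2$ spaces of the two marginals. Its adjoint is also stochastic, so $K^*K$ contracts oscillations by $\vartheta$. The eigenvalues of $K^*K$ on centered functions are thus at most $\vartheta$.

Singular values multiply under tensor products, so every tensor power of $K$ has norm at most $\sqrt\vartheta$ on centered functions [25]. By the Markov property, the correlation of $W_{t,\ell}$ and $W_{t+\ell+1+d,\ell}$ is at most $\sqrt\vartheta$ in absolute value. Summing covariances,
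$$\operatorname{Var}\Big(\sum_tW_{t,\ell}\Big)=O\big(T(\ell+\tau)a^2e^{-2\ell/L}\big).$$
Summing the standard deviations over $\ell$ gives $O(aL^{3/2}\sqrt T)$. ∎

*The mean of $B_t$.* Let $n=m$. By (7),
$$m^k(B_t)_{ij}=(-1)^{i+j}\det F_t^{-i}\,\det G_t^{-j},$$
where the superscript deletes a row. If $i\ne j$, trajectory $j$ enters only through the row $f_t^j$. The expression is linear in this row, which has mean zero, so its expectation vanishes. If $i=j$, expanding both determinants and using independence gives the expectation $k!\det M_t$, which is Andréief's identity [9].

Set $C_t=\operatorname{sign}(\det M_t)B_t$. Then $\mathbb EC_t=c_tI$ with $c_t\ge c:=k!\,(m\kappa)^{-k}$. Moreover $\|F_t\|,\|G_t\|\le\sqrt n$, so $\|\hat M_t\|\le1$ and $\|C_t\|\le2$.

*Contraction over a block.* Let $L=\lceil24m\tau/c\rceil$ and $\Pi=A_{u+1}\cdots A_{u+L}$. Since $\|D_t-I\|\le\eta^2$, for $\eta L\le1$ we have
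$$\Pi=I-\eta\sum_{j=1}^LC_{u+j}+O(\eta^2L^2),$$
with an absolute constant. The matrix $C_{u+j}$ depends on steps $u+j-1$ and $u+j$. By (A1), applied to each of the $m$ trajectories,
$$\big\|\mathbb E[C_{u+j}\mid\mathcal F_{u+1}]-c_{u+j}I\big\|\le4m\,2^{-\lfloor(j-2)/\tau\rfloor}\qquad(j\ge2).$$
For $j=1$ the left side is at most $4$. These errors sum to at most $12m\tau\le cL/2$. Hence, for an absolute constant $C'\ge1$,
$$\mathbb E[\Pi\Pi^\top\mid\mathcal F_{u+1}]\preceq(1-\eta cL+C'\eta^2L^2)I .$$
Choose $\eta=c/(2C'L)$. The right side becomes $(1-\eta cL/2)I$.

*Conclusion.* The row vector $\xi_t^\top A_{t+1}\cdots A_u$ is $\mathcal F_{u+1}$-measurable. Each further block of $L$ factors therefore multiplies its mean squared norm by at most $1-\eta cL/2$. A final incomplete block has norm bounded by an absolute constant. So $\|W_{t,\ell}\|_{L^2}/\bar\rho$ decays exponentially in $\ell$, with constants that depend only on $m,\kappa,\tau$. Lemma 2 gives $\operatorname{Var}(\hat\mu)\le C\bar\rho^2T$.

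For $n\ge m$, average this estimator over $\lfloor n/m\rfloor\ge n/(2m)$ disjoint groups. It is unbiased by Proposition 5.1. The lower bounds are Proposition 4.3(i) with $\ell=T$, and Proposition 4.3(ii). ∎

### 7.7 Proof of Proposition 5.3

The coefficients are bounded and independent of the main batch, so Proposition 5.1 gives unbiasedness. For the variance, we bound the products in (8). We always have $\|A_t\|\le\bar a:=3\bar\rho(2\kappa)^k$.

*Step 1: population products.* Let $R_t$ be the $k\times m$ matrix with columns $\mathbb E[f_t\mathbf 1\{s_t=s\}]$. Let $S_t$ be the $m\times k$ matrix with rows $\mathbb E[g_t^\top\mid s_t=s]$. Let $H_t$ be the hidden transition matrix at step $t$ under $\pi'$. Then
$$M_t=R_tS_t,\qquad N_t:=\mathbb E[f_{t-1}\rho_{t-1}g_t^\top]=R_{t-1}H_{t-1}S_t .$$
Each of the $m-1$ rows of $R_t$ sums to zero, and they are linearly independent by (A2). They therefore span all zero-sum rows, and $yS_tM_t^{-1}R_t=y$ for every such row $y$. Multiplication by $H_t$ preserves zero-sum rows, so
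$$(N_{t+1}M_{t+1}^{-1})\cdots(N_uM_u^{-1})=R_tH_t\cdots H_{u-1}S_uM_u^{-1}.$$
For a unit vector $x$, we have $\|x^\top R_t\|_1\le1$ and $\|S_ux\|_\infty\le1$. By (A1), the product above has norm at most $\kappa2^{-\lfloor(u-t)/\tau\rfloor}$.

*Step 2: good blocks.* Set
$$L=\lceil C\tau\log(2m\kappa\tau\bar\rho)\rceil,\qquad\varepsilon=\frac{c}{Lk\kappa^6\bar\rho^3}.$$
Here $c$ is a small absolute constant, and $C$ is an absolute constant so large that $2\bar\rho\,2^{-\lfloor(L-2)/\tau\rfloor}\le\varepsilon/2$.

Put $\hat N_t=\frac1nF_{t-1}^\top D_{t-1}G_t$ for $t\ge3$. Call $t$ *good* if $\hat M_t$ and $\check M_t$ are within $\varepsilon$ of $M_t$ and, when $t\ge3$, $\hat N_t$ is within $\varepsilon$ of $N_t$. At a good time,
$$|\beta_t\det\hat M_t-1|=O(k\kappa\varepsilon),\qquad\|\hat M_t^{-1}-M_t^{-1}\|\le2\kappa^2\varepsilon .$$
Consequently $A_t^0=\frac1nG_tM_t^{-1}F_t^\top D_t$ satisfies $\|A_t-A_t^0\|=O(k\kappa^2\bar\rho\varepsilon)$.

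We use the following fact twice. Suppose that all products of consecutive factors in a list of at most $L$ matrices have norm at most $\gamma$, where $\gamma\ge1$. Perturb each factor by at most $\delta$, where $\gamma L\delta\le1$. Expanding the product shows that it changes by at most $\gamma((1+\gamma\delta)^L-1)\le2\gamma^2L\delta$.

Let $t,\dots,u$ be at most $L$ consecutive good times. We have
$$A_t^0\cdots A_u^0=\tfrac1nG_tM_t^{-1}(\hat N_{t+1}M_{t+1}^{-1})\cdots(\hat N_uM_u^{-1})F_u^\top D_u .$$
Step 1 and the fact, with $\gamma=\kappa$ and $\delta=\kappa\varepsilon$, give
$$\|A_t^0\cdots A_u^0\|\le\kappa\bar\rho\big(\kappa2^{-\lfloor(u-t)/\tau\rfloor}+2\kappa^3L\varepsilon\big).$$
This is at most $2\kappa^2\bar\rho$, and it is at most $1/8$ when there are exactly $L$ factors.

Apply the fact again with $\gamma=2\kappa^2\bar\rho$ and $\delta=O(k\kappa^2\bar\rho\varepsilon)$. Replacing $A^0$ by $A$ changes the product by $O(k\kappa^6\bar\rho^3L\varepsilon)$, which is at most $1/8$ for small $c$. So the product of the $A_t$ over a good block of length $L$ has norm at most $1/4$. Over a shorter good block, its norm is at most $3\kappa^2\bar\rho$.

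*Step 3: bad blocks.* Split $t+1,\dots,t+\ell$ into blocks of length $L$ and a shorter final block. Call a block bad if it contains a time that is not good.

Whether a block starting at $u+1$ is bad depends only on steps from $u-1$ onward. Condition on $\mathcal F_{u-L+1}$, taken to be trivial if $u<L$. This determines the status of all earlier blocks except the adjacent one. The trajectories remain independent. By (A1) and the choice of $L$, the conditional means of $\hat M,\check M,\hat N$ in the block are within $\varepsilon/2$ of their population values. Hoeffding's inequality, applied to each entry, bounds the conditional probability that the block is bad by
$$p=6Lk^2\exp\Big(-\frac{n\varepsilon^2}{8k^2\bar\rho^2}\Big).$$
We have $\bar a^{2L}\sqrt p\le1/16$ for all $n\ge n_0$, with $n_0=\tilde O(m^5\kappa^{12}\bar\rho^8\tau^3)$.

Any $j$ blocks include at least $j/2$ that are pairwise non-adjacent, so they are all bad with probability at most $p^{j/2}$. The squared norm of the product over a full block is at most $\frac1{16}+\bar a^{2L}\mathbf 1_{\rm bad}$. For the final block, replace $\frac1{16}$ by $9\kappa^4\bar\rho^2$. Multiplying these bounds and expanding gives
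$$\mathbb E\|A_{t+1}\cdots A_{t+\ell}\|^2\le10\,\kappa^4\bar\rho^2\,8^{-\lfloor\ell/L\rfloor}.$$
Finally, $|W_{t,\ell}|\le\bar\rho\|A_{t+1}\cdots A_{t+\ell}\|$. Lemma 2, applied to all $2n$ trajectories with $a=O(\kappa^2\bar\rho^2)$, gives a variance of $O(\kappa^4\bar\rho^4L^3T)$. ∎

### 7.8 Proof of Proposition 5.4

After grouping, $z_t$ is the score of the first $t$ steps in (G), and their likelihood ratio minus one in (E). So $\mathbb Ez_t=0$ and $\mathbb EY=\mu$ still hold. As in Section 7.5, the correction at an even time $t$ is a constant multiple of
$$\sum_{|S|=m}\det[z_{t-1},F_t]_S\,\Big(\prod_{i\in S}\omega_t^i\Big)\det[q_t,G_t]_S .$$
The ratios at step $t+1$ and the instruments $f_{t+2}$ depend only on steps $t$ and $t+1$. Since $\beta_{t+1}=0$, induction shows that $q_t$ depends only on steps from $t$ onward.

Weighting by $\omega_t^i$ makes the actions of trajectory $i$ uniform during step $t$, and later actions do not see anything before step $t$. Given the pasts and the states $s_t^i$ of the trajectories in $S$, the mean of $\big(\prod_{i\in S}\omega_t^i\big)\det[q_t,G_t]_S$ therefore depends only on those states. By Section 7.1, the first determinant has conditional mean zero given the states. This proves unbiasedness.

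For $n=m$, formula (7) gives
$$m^k(\Omega_t\tilde B_t)_{ij}=(-1)^{i+j}\,\omega_t^i\,\det(\Omega_tF_t)^{-i}\,\det G_t^{-j},$$
where the superscripts again delete a row. Since $\mathbb E\omega_t=1$ and $\mathbb E[\omega_tf_t]=0$, we get $\mathbb E[\Omega_t\tilde B_t]=k!\,m^{-k}\det(M_t)I$ as before.

Put $C_t=\operatorname{sign}(\det M_t)\Omega_t\tilde B_t$ for even $t$, and $C_t=0$ for odd $t$. These matrices have norm at most $2(\sup\omega_t)^m$. Over any $L$ consecutive times, their means sum to a multiple of $I$ that is at least $c\lfloor L/2\rfloor$, with $c$ as in Section 7.6. Regard $(s_t,\text{step }t-1)$ as the hidden state and the pair of steps $(t-1,t)$ as its output. Lemma 2 and the block contraction of Section 7.6 do not depend on the number of hidden states. They apply to $A_t=D_t-\eta C_t$ with a larger $L$ and a smaller $\eta$, and give the upper bounds.

For the lower bounds, use the original frames in Lemma 1 and Section 7.3, with $b=0$ and $\ell=T$. Every window then starts at time $1$, and (A1) is not needed because $U$ is unbiased on all of $\mathcal E_m$. The trajectory law remains linear in $p$, and $z_u$ still does not depend on the rewards, so both proofs apply unchanged. ∎
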